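# From Wigner to Lanczos: Level Statistics, Coulomb Energy and the Lanczos Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian, Magan and Wu computed the covariance of the Lanczos coefficients of a random matrix by a saddle point argument. They later conjectured that every chaotic Hamiltonian obeys the same formula. We derive this covariance from level statistics, for deterministic Hamiltonians and at depths proportional to the dimension. We assume a regular density of states with a continuous monotone Lanczos profile, convergence of the local level statistics, and convergence of the Coulomb energy per level to the finite value those statistics prescribe. The window-averaged covariance, with diagonal and off-diagonal coefficients pooled, is then given by one function of the limiting statistics, a nonlinear form factor. For Wigner–Dyson statistics and a random initial state we compute this function and obtain the conjectured formula. If the Hamiltonians are also uniformly bounded, the separate covariances of the two kinds of coefficients follow after a generic, asymptotically vanishing deformation.

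## 1. Introduction

A chaotic Hamiltonian is a single matrix, yet its energy levels look as if they were drawn from a random ensemble. This observation of Bohigas, Giannoni and Schmit [3] has become the working definition of quantum chaos. The Lanczos algorithm describes the same system differently. It turns a Hamiltonian and an initial state into a hopping chain with coefficients $a_n,b_n$, and one may ask how chaos appears in that chain.

Balasubramanian, Magan and Wu [1] related the mean of $a_n,b_n$ at depth $n=xN$ to the density of states. They also found the covariance, which is of order $1/N$, for invariant matrix ensembles. In [2] they conjectured that these local means and covariances hold for all chaotic systems. They tested this on spin chains, using one Hamiltonian and one random state and averaging over windows in $n$. They also observed that the Wigner surmise for level spacings does not suffice to produce the covariance. This left open which properties of the spectrum, if any, imply the conjecture.

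We show that two properties suffice for the pooled covariance, provided the density of states is regular in the sense of Section 2.1. The first is Wigner–Dyson local statistics. The second is that one number, the Coulomb energy per level, takes its random matrix value. This number is a logarithmic time integral of the spectral form factor. For a random initial state, with fluctuations ordered as $u_{2n}=\delta a_n$ and $u_{2n-1}=2\delta b_n$, the window average near depth $xN$ is then

$$
\overline{u_lu_{l+j}}\simeq\frac{1}{\pi^2\beta N}\int\frac{\cos j\theta}{\rho_x(E)}\,dE,\qquad E=a(x)+2b(x)\cos\theta .
$$

Here $\rho_x$ is the density of the states that lie beyond depth $xN$. This is a special case of Theorem 2, which covers any local statistics of finite energy and also the infinite temperature Thermo-Field Double. Theorem 3 separates the $a_n$ from the $b_n$ for bounded Hamiltonians, after a generic small deformation.

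Earlier rigorous fluctuation results concern specific ensembles. They include the Gaussian ensembles [4], convex potentials at the scale of the spectral edge [5], and sample covariance matrices at depths much smaller than $N$ [6]. The relation between slowly varying coefficients and the density of states is classical [7]. We know of no earlier derivation of the covariance from level statistics.

The proof borrows several ideas. Sum rules combined with semicontinuity are the method of Killip and Simon [8], and were connected to random matrices in [9]. The Coulomb energy of a point process comes from [10, 11]. Trial polynomials for Christoffel functions go back at least to [16], and the explicit Wigner–Dyson computation rests on [14]. We add sum rules whose reference interval moves with the depth, and a sum rule for stationary point processes.

Sections 2 and 3 set up level statistics and the Lanczos method, and state the theorems. Section 4 derives the sum rules and controls the mean coefficients. Section 5 obtains the covariance. Section 6 treats random states and other examples, and Section 7 is a discussion. Two appendices contain the computations.

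## 2. Aspects of level statistics

### 2.1 The density of states

Given functions $a(x)$ and $b(x)>0$ on $(0,1)$, put $I_x=[a(x)-2b(x),\,a(x)+2b(x)]$. On $I_x$ write $E=a(x)+2b(x)\cos\theta$ with $0\le\theta\le\pi$, and define

$$
\omega_x(E)=\frac{\mathbf 1_{I_x}(E)}{2\pi b(x)\sin\theta},\qquad
\rho_x=\int_x^1\omega_{x'}\,dx',\qquad \rho=\rho_0,\qquad
\nu(x,E)=1-\frac{\rho_x(E)}{\rho(E)} .
\tag{1}
$$

The formula for $\rho$ is the integral equation of [1]. We call $\rho$ *regular* if it has such a representation and the following hold.

- The functions $a,b$ are continuous and $\log b$ is integrable.
- Off a finite set, $a,b$ are $C^1$ with $|a'|<-2b'$. This is the monotonicity assumption of [1], and it makes the intervals $I_x$ shrink.
- The density $\rho$ is real analytic in the interior of its support, and $\rho\log\rho$ is integrable.

Examples are the semicircle, with $b^2=1-x$, the sextic model of [1], and the Gaussian density, with $b^2=\frac12\log(1/x)$. A *window* is a $C^1$ function $\chi$ with compact support in $(0,1)$ that avoids the finite exceptional set.

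### 2.2 Local statistics and Coulomb energy

For each $N$ let $H$ have distinct eigenvalues $\lambda_1,\dots,\lambda_N$, with $\operatorname{Tr}H^2=O(N)$. Let $\Pi$ be a stationary point process on $\mathbb R$ of density one. The Wigner–Dyson case is $\Pi=\mathrm{Sine}_\beta$. Our first hypothesis is the following, with the vague topology on measures.

**(L)** If $E$ is drawn from $\rho$, the pair $\big(E,\sum_i\delta_{N\rho(E)(\lambda_i-E)}\big)$ converges in law to $(E,\Pi)$, with $\Pi$ independent of $E$.

The Coulomb energy per level is

$$
W_N=-\frac1N\iint_{E\ne E'}\log|E-E'|\;d\Big(\sum_i\delta_{\lambda_i}-N\rho\Big)^{\otimes2}+\int\rho\log(2\pi N\rho).
$$

For $L$ points on a circle of length $L$ the corresponding quantity is [11]

$$
W^\circ(s)=-\frac1L\sum_{i\ne k}\log\Big|2\sin\frac{\pi(s_i-s_k)}{L}\Big|+\log L .
$$

A *periodic approximation* of a stationary random measure is a sequence of stationary $L$-periodic random measures of mean density one that converges to it in law as $L\to\infty$ along integers. We define $\mathcal W(\Pi)$ as the infimum of $\liminf\mathbb E\,W^\circ$ over periodic approximations of $\Pi$ with exactly $L$ points per period. Our second hypothesis is

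**(E)** $\ \limsup W_N\le\mathcal W(\Pi)<\infty$.

The opposite inequality $\liminf W_N\ge\mathcal W(\Pi)$ will follow from (L). So (E) says that no energy is hidden in features that local statistics miss.

To interpret (E), let $\mathrm{SFF}(t)=N^{-1}|\sum_ie^{it\lambda_i}-N\int e^{itE}\rho|^2$ and $\log t_*=\int\rho\log(2\pi N\rho)-\gamma_{\rm Euler}$. Fourier transforming the logarithm gives

$$
W_N=\int_0^\infty\big(\mathrm{SFF}(t)-\mathbf 1_{t>t_*}\big)\frac{dt}{t}.
$$

For $\mathrm{Sine}_\beta$, hypothesis (E) is therefore an integrated form of the random matrix ramp and plateau.

### 2.3 A nonlinear form factor

Let $X>0$ be a random variable with $\mathbb EX=1$ and $\mathbb E|\log X|<\infty$. Let $M$ be the random measure that puts independent copies of $X$ at the points of $\Pi$. For a periodic approximation $M_L$ of $M$, form the Toeplitz matrices

$$
T_n=\Big[\frac1L\int_{[0,L)}e^{2\pi i(k-k')s/L}\,dM_L(s)\Big]_{0\le k,k'<n},
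$$

and set

$$
\gamma(\nu)=\lim_{\varepsilon\downarrow0}\lim_{L\to\infty}\mathbb E\log\frac{\det(T_{n}+\varepsilon)}{\det(T_{n+1}+\varepsilon)},\qquad n=\lfloor\nu L\rfloor,\quad 0<\nu<1 .
\tag{2}
$$

The inner limit is a weak limit of monotone functions, and we take left-continuous versions. Formally, to second order in the fluctuations of $M$, the derivative $\gamma'(\nu)$ is the structure factor of $M$ at frequency $\nu$. We think of it as a nonlinear form factor.

We need a second description of $\gamma$. Let $\mathcal B_\nu$ be the space of functions $f(s)=\int\hat f(\xi)e^{2\pi i\xi s}d\xi$ with $\hat f\in C_c^\infty(-\nu/2,\nu/2)$. For $y>0$ put

$$
\mathcal K_\nu(y)=\sup_{f\in\mathcal B_\nu}\frac{|f(iy)|^2}{\int|f|^2dM},\qquad
\Lambda(\nu,y)=\mathbb E\log\big(4\pi y\,e^{-2\pi\nu y}\,\mathcal K_\nu(y)\big).
$$

**Theorem 1.** *Suppose $\mathcal W(\Pi)<\infty$. The function $\gamma$ exists, depends only on the law of $M$, and is nonnegative and nondecreasing. Moreover:*

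*(a) $\Lambda(\nu,y)\ge\log(1-e^{-4\pi\nu y})$ and $\liminf_{y\to\infty}\Lambda(\nu,y)\ge\gamma(\nu)$.*

*(b) $\int_0^1\gamma(\nu)\,d\nu=\mathcal W(\Pi)-\mathbb E\log X$.*

*(c) For every $\beta>0$, $\mathcal W(\mathrm{Sine}_\beta)=\Psi(1+\beta/2)-\log(\beta/2)$, where $\Psi$ is the digamma function. If $\Pi=\mathrm{Sine}_\beta$ and $X$ is Gamma distributed with shape $\beta/2$, then $\gamma(\nu)=-\frac2\beta\log(1-\nu)$.*

The proof is in Appendix A.

## 3. The Lanczos approach and the main theorem

Let the initial state have squared overlaps $w_i=X_i/\sum_kX_k$ with the eigenvectors, where the $X_i$ are independent copies of $X$. For $\beta=1,2,4$, the Gamma law of shape $\beta/2$ gives a Haar random real, complex or quaternionic state. We call this the *random state* for every $\beta>0$. The choice $X=1$ gives the infinite temperature Thermo-Field Double.

The Lanczos algorithm produces the tridiagonal matrix $J$ with diagonal $a_0,\dots,a_{N-1}$ and positive off-diagonal $b_1,\dots,b_{N-1}$. Its spectral measure at site $0$ is $\mu=\sum w_i\delta_{\lambda_i}$. We order the fluctuations along the chain:

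$$
u_{2n}=a_n-a(n/N),\qquad u_{2n-1}=2\big(b_n-b(n/N)\big).
$$

**Theorem 2.** *Let $\rho$ be regular, let $\operatorname{Tr}H^2=O(N)$, and assume (L) and (E). For every window $\chi$ and integer $j\ge0$, in probability over the initial state,*

$$
\sum_l\chi\Big(\frac l{2N}\Big)u_lu_{l+j}\longrightarrow
\frac2\pi\int dE\int_{\{x:\,E\in I_x\}}\chi(x)\,b(x)\sin\theta\,\cos j\theta\;d_x\big[\gamma(\nu(x,E))\big].
\tag{3}
$$

*For $\Pi=\mathrm{Sine}_\beta$ and the random state, the limit is $2\int\chi(x)C_j(x)\,dx$, where*

$$
C_j(x)=\frac1{\pi^2\beta}\int_{I_x}\frac{\cos j\theta}{\rho_x(E)}\,dE .
\tag{4}
$$

Section 6.1 checks that $C_j/N$ is the covariance found in [1]. The sum in (3) pools even and odd $l$. For $j=0$, for instance, it measures $\operatorname{Var}a_n+4\operatorname{Var}b_n$. The next result separates the two parities.

**Theorem 3.** *Under the hypotheses of Theorem 2, take $\Pi=\mathrm{Sine}_\beta$ and the random state, and assume $\|H\|=O(1)$. Let $u_l(t)$ be the fluctuations for $H_t=H(1-tH/N)^{-1}$, with the same initial state and with $t$ uniform in $[0,T]$. Then the sums of $\chi(l/2N)u_l(t)u_{l+j}(t)$ over even $l$ and over odd $l$ each tend to $\int\chi\, C_j$, in probability, as $N\to\infty$ and then $T\to\infty$.*

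We will use some standard facts on orthogonal polynomials [17]. Let $J_n$ be the restriction of $J$ to sites $0,\dots,n-1$, and let $\mu_n$ be its spectral measure at site $0$. The measures $\mu_n$ and $\mu$ have equal moments up to degree $2n-1$. The orthonormal polynomials of $\mu$ are $p_n(z)=\det(z-J_n)/(b_1\cdots b_n)$. Put

$$
K_n(z)=\sum_{k<n}|p_k(z)|^2=\sup_{\deg P<n}\frac{|P(z)|^2}{\int|P|^2d\mu},\quad
m_n(z)=(J_n-z)^{-1}_{n-1,n-1},\quad G_n(z)=(J-z)^{-1}_{nn}.
$$

Then

$$
b_n^2\,|p_n(z)|^2\operatorname{Im}m_n(z)=K_n(z)\operatorname{Im}z,\qquad
\int\frac{d\mu-d\mu_n}{\lambda-z}=\frac{G_n(z)}{p_n(z)^2},
\tag{5}
$$

$$
\prod_{n=0}^{N-1}(b_1\cdots b_n)^2=\prod_iw_i\prod_{i<k}(\lambda_i-\lambda_k)^2 .
\tag{6}
$$

Boole's identity says that the Stieltjes transform of a finitely supported probability measure exceeds $1/t$ in modulus on a real set of length $2t$. The function $-1/(b_np_n)$ is the corner entry of $(J_n-E)^{-1}$. By polarization, for $n\ge1$,

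$$
\big|\{E:|p_n(E)|<t\}\big|\le4b_nt,\qquad\big|\{E:|G_n(E)|>1/t\}\big|=2t .
\tag{7}
$$

## 4. Sum rules and the mean Lanczos coefficients

In this section the weights $w_i>0$ are deterministic and $\operatorname{Tr}H^2=O(N)$. Whenever $x$ and $n$ occur together, $n=\lfloor xN\rfloor$ unless stated otherwise. Define the total energy

$$
\mathcal E_N=W_N-\frac1N\sum_i\log(Nw_i).
$$

### 4.1 The energy as an integral over depth

Write $(z-a(x))/b(x)=\zeta+\zeta^{-1}$ with $|\zeta|\le1$, and let $g_x(z)=-\log|\zeta|$. This Green function vanishes on $I_x$, and

$$
\int\log|z-E|\,\omega_x(E)\,dE=\log b(x)+g_x(z).
\tag{8}
$$

For $E\notin I_x$, let $\xi_x(E)$ be the number of eigenvalues of $J$ beyond $E$, as seen from $I_x$, minus the same number for $J_n$. Interlacing gives $\xi_x\ge0$. Hence

$$
\Delta_x:=\operatorname{Tr}g_x(J)-\operatorname{Tr}g_x(J_n)=\int_{\mathbb R\setminus I_x}\xi_x\,|g_x'|\,dE\ \ge0 .
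$$

Introduce the probability measure $dP=\omega_x(E)\,dE\,dx$ and the function

$$
\ell_N(x,E)=\log\frac{2\rho(E)\,p_n(E)^2}{\omega_x(E)} .
$$

**Lemma 4.** *The negative parts of $\ell_N$ are uniformly integrable under $P$, and*

$$
\mathcal E_N=\int\ell_N\,dP+2\int_0^1\Delta_x\,dx+o(1).
\tag{9}
$$

*Proof.* By (8),

$$
\int\omega_x\log p_n^2\,dE=2\operatorname{Tr}g_x(J_n)+2n\log b(x)-\log(b_1\cdots b_n)^2 .
$$

Integrate over $x$ and apply (6) to the last term. The terms of $W_N$ that involve $\rho$ follow from (8) and the nesting of the intervals:

$$
\sum_i\int\log|\lambda_i-E|\,\rho=\int_0^1\big(\operatorname{Tr}g_x(J)+N\log b\big)dx,\qquad
\iint\log|E-E'|\,\rho\rho=2\int_0^1(1-x)\log b\,dx .
$$

Together these give the exact identity

$$
\mathcal E_N=\int\log p_n^2\,dP+2\int\Delta_x\,dx+2\int(xN-n)\log b\,dx+\int\rho\log(2\pi\rho).
$$

The third term tends to $\int\log b\,dx$. Since $\int\omega_x\log\omega_x=-\log(\pi b(x))$, we obtain (9).

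A set of length $r$ has $\omega_x$-measure at most $C\sqrt{r/b(x)}$. By (7), $\log^-|p_n|$ is therefore at most $\log^+(b_n/b(x))$ plus a variable with a uniform exponential tail. The first term is uniformly integrable because $\sum b_n^2=O(N)$. Finally, $\log(2\rho/\omega_x)$ is a fixed integrable function. ∎

In particular, if $\mathcal E_N$ is bounded above, then $\int|\ell_N|\,dP$ and $\int\Delta_x\,dx$ are bounded. The next lemma lets us treat unbounded spectra.

**Lemma 5.** *Suppose $\mathcal E_N$ is bounded above. Let $f_x$ be locally absolutely continuous, vanish on $I_x$, and satisfy $|f_x'(E)|\le C(1+|E|)^C|g_x'(E)|$. Then, uniformly for $x$ in a compact subset of $(0,1)$,*

$$
|\operatorname{Tr}f_x(J)-\operatorname{Tr}f_x(J_n)|\le C'\Delta_x+o(1).
$$

*Proof.* The left side is at most $\int\xi_x|f_x'|$. Any bounded range of $E$ contributes at most a multiple of $\Delta_x$, so we only need to control large $|E|$.

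Suppose $x\ge x_1$. Choose $x'\in[x_1/4,x_1/2]$ with $\Delta_{x'}+b_m=O(1)$, where $m=\lfloor x'N\rfloor$. Let $J'$ be the restriction of $J$ to sites $\ge m$. The difference $J-J_m\oplus J'$ has trace norm $2b_m$. For the Lipschitz function $h=(g_{x'}-1)_+$, Lidskii's inequality gives

$$
\operatorname{Tr}h(J')\le\operatorname{Tr}h(J)-\operatorname{Tr}h(J_m)+Cb_m\le\Delta_{x'}+Cb_m .
$$

Hence $\|J'\|\le R$ for some constant $R$.

If $|\lambda_i|\ge2R$, the Neumann series for $(\lambda_i-J')^{-1}$ shows that the normalized eigenvector is $O(2^{-(k-m)})$ at site $k\ge m$. Truncate these eigenvectors at site $n$ and apply the min-max principle. Each such $\lambda_i$ is then within $e^{-cN}$ of the eigenvalue of $J_n$ with the same rank from that end of the spectrum. Since $\|J\|=O(\sqrt N)$, the range $|E|>2R$ contributes $o(1)$. ∎

### 4.2 Sum rules with a moving interval

Fix $j\ge0$ and write

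$$
c=2\sin^2\theta\cos j\theta=\sum_{k\ge0}c_k\cos k\theta,\qquad\tau_x=c\,\omega_x .
$$

We also regard $c$ as a polynomial in $v=(E-a(x))/b(x)=2\cos\theta$. Define the polynomial $Q$ by $Q(2\cos\theta)=-\sum_{k\ge1}(c_k/k)\cos k\theta$. The Fourier series of the logarithm gives

$$
\int\log|E-E'|\,\tau_x(E')\,dE'=c_0\big(\log b+g_x(E)\big)-\sum_{k\ge1}\frac{c_k}k\operatorname{Re}\zeta^k
=c_0\log b+Q(v)-F_x(E).
\tag{10}
$$

Here $F_x$ is a fixed function of $v$. It vanishes on $I_x$ and satisfies $F_x'=-c\,g_x'$ outside. Since $c$ vanishes at $v=\pm2$, the derivative $F_x'$ vanishes at the endpoints of $I_x$. Thus $f_x=\partial_x(\chi F_x)$ satisfies the hypotheses of Lemma 5.

Let $\hat J=(J-a(x))/b(x)$, with entries $\hat a_k,\hat b_k$. Sum (10) over the zeros of $p_n$. For every $n$ and $x$, taken independently, this gives a sum rule of Case type [8]:

$$
S_n(x):=\operatorname{Tr}Q(\hat J_n)-c_0\sum_{k=1}^n\log\hat b_k=\int\tau_x\log|p_n|\,dE+\operatorname{Tr}F_x(J_n).
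\tag{11}
$$

Suppose that, for $n/N$ near the support of $\chi$,

$$
S_{n+1}(x)-S_n(x)=q_n(x)+B_{n+1}(x)-B_n(x).
\tag{12}
$$

Then $S_n$ is $\sum_{k<n}q_k+B_n$ plus a function of $x$ alone. Apply $\partial_x(\chi\,\cdot)$ to (11) at fixed $n$, then set $n=\lfloor xN\rfloor$ and integrate over $x$.

All terms independent of $n$ integrate to zero. In particular $\int\operatorname{Tr}f_x(J)\,dx=0$. The term $q_k$ is present for $x\ge x_k:=(k+1)/N$, and so contributes $-\chi(x_k)q_k(x_k)$. We obtain

$$
\begin{aligned}
\sum_k\chi(x_k)q_k(x_k)={}&-\iint\log|p_n|\;\partial_x(\chi\tau_x)\,dE\,dx+\int\partial_x(\chi B_n)\,dx\\
&+\int\big[\operatorname{Tr}f_x(J)-\operatorname{Tr}f_x(J_n)\big]dx .
\end{aligned}
\tag{13}
$$

All derivatives here are at fixed $n$. The density $\tau_x$ is a polynomial times $\sqrt{4-v^2}$. Hence $\partial_x(\chi\tau_x)/\omega_x$ is bounded and is continuous in $E$ on $I_x$, which also justifies differentiating under the integral.

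### 4.3 The mean profile

**Lemma 6.** *If $\mathcal E_N$ is bounded above, then $\sum_l\chi(l/2N)u_l^2=O(1)$ for every window $\chi\ge0$.*

*Proof.* Take $j=0$, so that $c_0=1$ and $Q=(v^2-2)/4$. Then (12) holds with

$$
q_n=\frac{\hat a_n^2}4+\frac{\hat b_{n+1}^2-1}2-\log\hat b_{n+1}\ \ge\ \frac{\hat a_n^2}4+\frac{(\hat b_{n+1}-1)^2}2,\qquad B_n=\frac{1-\hat b_n^2}2 .
\tag{14}
$$

The three terms on the right of (13) are bounded by Lemma 4, by $\sum b_n^2=O(N)$, and by Lemma 5 respectively. ∎

It follows that, after passing to a subsequence, for almost every $x$,

$$
(a_{n+k},b_{n+k})\to(a(x),b(x))\quad\text{for every fixed }k\in\mathbb Z .
\tag{15}
$$

Resolvent entries near site $n$ then converge to those of a constant chain. This has three consequences at every $x$ where (15) holds.

(i) The counting measure of the zeros of $p_n$, divided by $N$, converges to $\int_0^x\omega_{x'}dx'=\rho\,\nu(x,\cdot)$. This follows by averaging the diagonal entries of $(J_n-z)^{-1}$.

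(ii) If $\eta\to0$ as $N\to\infty$, then $b_n^2\operatorname{Im}m_n(E+i\eta)\,dE$ converges weakly to $b\sin\theta\,dE=dE/(2\pi\omega_x)$ on $I_x$. Indeed, the spectral measure of $J_n$ at its last site tends to a semicircle.

(iii) For $\operatorname{Im}z>0$, we have $\liminf N^{-1}\log|p_n(z)|\ge\int_0^xg_{x'}(z)\,dx'$. To see this, note that by (5) the ratio $K_{k+1}/K_k=1+\operatorname{Im}z/(b_k^2\operatorname{Im}m_k)$ is at least one. At $k=\lfloor x'N\rfloor$ it tends to $e^{2g_{x'}(z)}$ for almost every $x'$. Now use Fatou's lemma and $b_n^2|p_n|^2\ge(\operatorname{Im}z)^2K_n$.

## 5. Statistics of the fluctuations

We first remove the randomness of the state. Let $M_N=\sum_iNw_i\,\delta_{N\rho(E)(\lambda_i-E)}$. Average a bounded continuous local function of $(E,M_N)$ over $E\sim\rho$. Its mean over the $X_i$ converges by (L). Its variance tends to zero, because $N^{-1}\sum X_i\to1$ and two independent energies see disjoint sets of levels with probability tending to one.

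By passing to almost surely convergent subsequences, we may therefore assume that the weights are deterministic, with

$$
(E,M_N)\to(E,M)\ \text{in law},\qquad\frac1N\sum_i\log(Nw_i)\to\mathbb E\log X .
\tag{16}
$$

By (E), $\mathcal E_N$ is bounded above. We may also assume (15).

### 5.1 A lower bound from local statistics

**Lemma 7.** *Let (15) hold at $x$, and let $\varphi\ge0$ be continuous with compact support in the interior of $I_x$. Then*

$$
\liminf\int\varphi\,\ell_N(x,E)\,dE\ \ge\ \int\varphi\,\gamma(\nu(x,E))\,dE .
$$

*Proof.* Normalize $\varphi$ and draw $E$ from it. We use the local coordinate $s=N\rho(E)(z-E)$.

*Step 1: moving off the real axis.* Fix $Y>0$ and let $z_0=E+iY/N$. Its local coordinate is $iy$, with $y=Y\rho(E)$. Since $\int\log(1+t^{-2})\,dt=2\pi$, summing over the zeros of $p_n$ and using (i) gives

$$
\int\varphi\log|p_n(z_0)|^2\,dE=\int\varphi\,\big(\log p_n(E)^2+2\pi\nu y\big)\,dE+o(1).
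$$

Define

$$
Z_N=\log|p_n(z_0)|^2+2\pi\omega_x\,b_n^2\operatorname{Im}m_n(z_0)-1 .
$$

By (ii),

$$
\int\varphi\,\ell_N\,dE=\int\varphi\,\Big(Z_N+\log\frac{2\rho}{\omega_x}-2\pi\nu y\Big)dE+o(1).
\tag{17}
$$

We have $Z_N\ge\log p_n(E)^2-1$, so by (7) the negative parts of $Z_N$ are uniformly integrable. From $t-1\ge\log t$ and (5) we also have

$$
Z_N\ge\log\big(2\pi\omega_x\,Y\,K_n(z_0)/N\big).
\tag{18}
$$

*Step 2: growth on the local scale.* Fix $\nu'$. We claim that there are tight random variables $A=A_N(E)$ with the following property. If $\nu(x,E)>\nu'$ and $R$ is fixed, then for large $N$ and all nonreal $|s|\le3R$,

$$
\frac{e^{\pi\nu'|\operatorname{Im}s|}}{|p_n(z)|}+|G_n(z)|\le A\,\frac{|s|^2}{|\operatorname{Im}s|^2}.
\tag{19}
$$

By symmetry take $\operatorname{Im}s>0$. Let $\mathcal P$ denote the Poisson integral in the upper half-plane. The functions $p_n$ and $G_n$ have only real zeros and poles, so their log-moduli are the Poisson integrals of their boundary values.

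The ratio $\mathcal P[\log^+|p_n|](z)/\operatorname{Im}z$ decreases in $\operatorname{Im}z$. It is therefore at least $\log|p_n(\operatorname{Re}z+i\eta_0)|/\eta_0$ for fixed $\eta_0>0$. Also $g_{x'}(E+i\eta_0)/\eta_0\to\pi\omega_{x'}(E)$ as $\eta_0\downarrow0$, for $x'\le x$. Taking $\eta_0$ small and using (iii) and Fatou's lemma, we get

$$
\mathcal P[\log^+|p_n|](z)\ge\pi\nu'\operatorname{Im}s .
$$

Next let $h=(|p_n|^{-1/2}-1)_++(|G_n|^{1/2}-1)_+$. By (7), $h$ is bounded in $L^1(\mathbb R)$. Jensen's inequality bounds both $\exp\mathcal P[\log^-|p_n|]$ and $|G_n|$ by $(1+\mathcal P[h])^2$. Finally,

$$
\mathcal P[h](z)\le C\,h^*(E)\,\frac{|s|}{\operatorname{Im}s},
$$

where $h^*$ is the Hardy–Littlewood maximal function. The weak $L^1$ inequality makes $h^*(E)$ tight. This proves (19).

*Step 3: trial polynomials.* Let $f\in\mathcal B_{\nu'}$, so that $|f(s)|\le C_k(1+|s|)^{-k}e^{\pi\nu'|\operatorname{Im}s|}$ for every $k$. Choose an almost analytic cutoff $\sigma$ that equals one on the unit disc and is supported in $|s|\le3$. We require $0\le\sigma\le1$ on $\mathbb R$ and $\bar\partial\sigma=O(|\operatorname{Im}s|^6)$.

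For $R>y$ put $\Phi(s)=\sigma(s/R)f(s)$. Let $P$ be the polynomial of degree less than $n$ that agrees with $\Phi$ at the zeros of $p_n$. Regard all these functions as functions of $s$.

The function $(\Phi-P)/p_n$ is bounded and vanishes at infinity. The Cauchy–Pompeiu formula and (19) give

$$
\Big|\frac{f(iy)-P(iy)}{p_n(z_0)}\Big|=\Big|\frac1\pi\int\frac{\bar\partial\Phi(s)}{p_n\,(iy-s)}\,d^2s\Big|\le\frac{CA}{R^2}
$$

for large $R$. Here the exponential factors cancel, and $\bar\partial\Phi$ is supported in $R\le|s|\le3R$, where $f$ decays faster than any power.

Equality of moments gives $\int|P|^2d\mu=\int|\Phi|^2d\mu_n$. Apply the same integral formula to $\Phi(s)\overline{\Phi(\bar s)}$, and use the second identity in (5) together with (19):

$$
N\Big|\int|\Phi|^2\,d(\mu-\mu_n)\Big|\le\frac1{\pi\rho(E)}\int\Big|\bar\partial\big(\Phi(s)\overline{\Phi(\bar s)}\big)\Big|\,\frac{|G_n|}{|p_n|^2}\,d^2s\le\frac{CA^3}R .
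$$

If $|p_n(z_0)|\ge R$, then $Z_N\ge2\log R-1$. Otherwise we use $P$ as a trial polynomial in (18). In both cases

$$
Z_N\ge\min\Big\{2\log R-1,\ \log\frac{2\pi\omega_xY\,\big(|f(iy)|-CA/R\big)_+^2}{\int|\Phi|^2dM_N+CA^3/R}\Big\}.
\tag{20}
$$

*Step 4: the limit.* Take a subsequential limit in law $(E,M,A,Z)$ of $(E,M_N,A_N,Z_N)$, allowing $Z=+\infty$. Inequality (20) passes to the limit on the open set $\{\nu(x,E)>\nu'\}$. Let $R\to\infty$, and take the supremum over rational $\nu'$ and a countable dense set of $f$. We find

$$
Z\ge\log\big(2\pi\omega_xY\,\mathcal K_{\nu(x,E)}(y)\big)\quad\text{almost surely}.
$$

By (17) and Fatou's lemma,

$$
\liminf\int\varphi\,\ell_N\,dE\ge\int\varphi\,\Lambda\big(\nu(x,E),Y\rho(E)\big)\,dE .
$$

Now let $Y\to\infty$ and apply Theorem 1(a). ∎

### 5.2 The energy saturates the bound

Let $\phi(x,E)\ge0$ be bounded, measurable, and continuous in $E$ inside $I_x$. Lemma 7, Fatou's lemma and the uniform integrability in Lemma 4 give

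$$
\liminf\int\phi\,\ell_N\,dP\ge\int\phi\,\gamma(\nu)\,dP .
\tag{21}
$$

At fixed $E$ we have $d\nu=\omega_x\,dx/\rho$, so $\nu$ is uniform on $[0,1]$ under $P$. By Theorem 1(b), the right side of (21) with $\phi=1$ equals $\mathcal W(\Pi)-\mathbb E\log X$. Together with (9), this shows $\liminf W_N\ge\mathcal W(\Pi)$. Up to this point we have used only that $W_N$ is bounded above.

Hypothesis (E) now forces equality in (21) for $\phi=1$, and it forces $\int\Delta_x\,dx\to0$. For $\phi$ of either sign, apply (21) to $\sup|\phi|\pm\phi$. We conclude that

$$
\int\phi\,\ell_N\,dP\to\int\phi\,\gamma(\nu)\,dP,\qquad\int_0^1\Delta_x\,dx\to0 .
\tag{22}
$$

### 5.3 The two-point function

Let $d_{2k}=\hat a_k$ and $d_{2k-1}=2(\hat b_k-1)$. Let $t_m=\pi^{-1}\int_0^\pi Q'(2\cos\theta)\cos m\theta\,d\theta$. The following lemma is proved in Appendix B.

**Lemma 8.** *We have $t_0=0$. For all sufficiently large $n$, equation (12) holds with $q_n$ and $B_n$ given by fixed smooth functions of the $d_l$ at bounded distance from $2n$, and*

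$$
q_n=\tfrac14\big(d_{2n}d_{2n+j}+d_{2n+1}d_{2n+1+j}\big)+O(|d|^3),\qquad B_n=-\sum_{m\ge1}t_m\,d_{2n-m}+O(|d|^2).
$$

*Moreover $B_n$ is a polynomial. For $j=0$ one may take (14).*

*Proof of Theorem 2.* We take the limit in (13). Its last term tends to zero by Lemma 5 and (22).

By Lemma 6, the deviations $d$ near site $n$ are bounded on the support of $\chi$ and tend to zero in measure. At $d=0$ we have $\partial_xd_{2k}=-a'/b$ and $\partial_xd_{2k-1}=-2b'/b$. Also $Q'(\pm2)=2\sum_{m\ge1}(\pm1)^mt_m$. Therefore

$$
\int\partial_x(\chi B_n)\,dx\to\int\frac{\chi}{4b}\sum_\pm(a'\pm2b')\,Q'(\pm2)\,dx=\frac12\iint\log\frac{\omega_x}{2\rho}\;\partial_x(\chi\tau_x)\,dE\,dx .
\tag{23}
$$

To check the last equality, write $\log\omega_x=-\log\pi-\frac12\sum_\pm\log|E-a\mp2b|$. Functions of $E$ alone integrate to zero against $\partial_x(\chi\tau_x)$. Differentiating (10) at fixed $E$ and then setting $E=a\pm2b$ gives

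$$
\int\log|E'-a\mp2b|\;\partial_x(\chi\tau_x)\,dE'=\partial_x\big[\chi\,(c_0\log b+Q(\pm2))\big]-\chi\,Q'(\pm2)\,\frac{a'\pm2b'}b .
$$

The total derivative drops out on integration over $x$, which proves (23).

Combining (13), (22) and (23), and integrating by parts in $x$, we obtain

$$
\sum_k\chi(x_k)q_k(x_k)\to-\frac12\iint\gamma(\nu)\,\partial_x(\chi\tau_x)\,dE\,dx=\frac12\int dE\int\chi\,\tau_x\;d_x[\gamma(\nu(x,E))].
\tag{24}
$$

It remains to discard the cubic terms in $q_k$. For $j=0$, the right side of (24) is the integral of $\chi$ against a positive measure, and we claim that this measure has no atoms.

An atom at $x$ would require $\nu(x,\cdot)$ to equal a jump point of $\gamma$ on a set of positive measure. But $\nu(x,\cdot)$ is analytic and less than one inside $I_x$. It tends to one at the endpoints, where $\rho_x\to0$ by strict monotonicity while $\rho$ stays bounded below. So it is not constant, and its level sets are null.

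Since $q_k\ge0$ for $j=0$, applying (24) to narrow windows now shows that $\max|u_l|\to0$ on the support of any window. With Lemma 6 this gives $\sum|u_l|^3\to0$ there. At $x=x_k$ we have $d_l=u_l/b(x_k)+O(1/N)$ for $l$ near $2k$. Hence, for every $j$,

$$
\sum_k\chi(x_k)q_k(x_k)=\frac14\sum_l\frac{\chi}{b^2}\Big(\frac l{2N}\Big)\,u_lu_{l+j}+o(1).
$$

Replace $\chi$ by $b^2\chi$ and use $b^2\tau_x=b\sin\theta\cos j\theta/\pi$. This proves (3).

For $\mathrm{Sine}_\beta$ and the random state, Theorem 1(c) gives $d_x[\gamma(\nu)]=2\omega_x\,dx/(\beta\rho_x)$. This yields (4). ∎

## 6. Random states, the Thermo-Field Double and other examples

### 6.1 Comparison with the saddle point

Let $\rho$ come from a polynomial potential $V$, normalized as in [1]. By (8), the logarithmic potential of $\rho-\rho_x$ is constant on $I_x$. So the potential of $\rho_x$ there is $V/4$ plus a constant. At a non-exceptional depth $\rho_x$ vanishes at the endpoints, and the standard inversion formula gives

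$$
\rho_x(E)=\frac{b\sin\theta}\pi\,h_x(E),\qquad h_x(E)=\frac12\int\frac{V'(E)-V'(E')}{E-E'}\,\omega_x(E')\,dE' .
$$

Take $c=\rho_x/\omega_x=2b^2h_x\sin^2\theta$ in (11). Then $c_0=1-x$ and $Q=V/4$ up to a constant. Thus $-\beta NS_n$ is the effective action of [1] with the depth frozen.

By Lemma 8 and linearity in $c$, the Gaussian kernel of this action is Toeplitz in the variables $u_l$, with symbol $\frac12\beta Nh_x(a+2b\cos\theta)$. Its inverse has entries

$$
\frac2{\pi\beta N}\int_0^\pi\frac{\cos j\theta}{h_x(a+2b\cos\theta)}\,d\theta=\frac{C_j(x)}N .
$$

So (4) is the saddle point covariance. For $V=E^2$ it gives $C_j=(2/\beta)\delta_{j0}$, in agreement with [4].

### 6.2 Separating the two kinds of coefficients

The split between $a_n$ and $b_n$ is sensitive to correlations between distant energies. For example, a spectrum symmetric under $E\to-E$ with equal weights has $a_n=0$ identically. The deformation in Theorem 3 removes such correlations by dephasing.

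*Proof of Theorem 3.* Since $N\dot H_t=H_t^2$, the tridiagonal matrix obeys $N\dot J=J^2+[A,J]$. Here $A$ is antisymmetric and tridiagonal, with $A_{n,n-1}=-(n-1)b_n$. Indeed, this $A$ annihilates site $0$ and cancels the second off-diagonals of $J^2$. This is a known master symmetry of the Toda lattice [18]:

$$
N\dot a_n=a_n^2+(2n+1)b_{n+1}^2-(2n-3)b_n^2,\qquad N\dot b_n=b_n\big(na_n-(n-2)a_{n-1}\big).
$$

On the support of a window, with $x=l/2N$, it reads

$$
\dot u_l=2x\,b(x)\,(u_{l+1}-u_{l-1})+O\Big(\frac1N+\sum_{|m-l|\le1}u_m^2\Big).
$$

Multiply $u$ by a window and apply Gronwall's inequality, using $\|J\|=O(1)$. For $t\le T$, the local $\ell^2$ norm of $u$ stays bounded and its local maximum stays $o(1)$. The error term is therefore $o(1)$ in $\ell^2$.

Let $U_j(\chi)=\sum\chi\,u_lu_{l+j}$ and $D_j(\chi)=\sum(-1)^l\chi\,u_lu_{l+j}$, for $j\in\mathbb Z$. Shifting indices gives

$$
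\dot U_j(\chi)=o(1),\qquad\dot D_j(\chi)=D_{j+1}(4xb\chi)-D_{j-1}(4xb\chi)+o(1).
$$

Pass to a subsequence along which these quantities converge. At $t=0$, the limits of $U_j$ are the Fourier coefficients of a fixed absolutely continuous measure $U(dx\,d\theta)$, by (4).

Apply Herglotz's theorem to the correlations of $u_l+e^{i\alpha}(-1)^lu_l$ for all real $\alpha$. It shows that the limits of $D_j$ are the Fourier coefficients of a measure $D$ with $2|D|\le U+U(\cdot+\pi)$. The limiting linear equation has the unique bounded solution

$$
D_j(\chi;t)=\int\chi\,e^{ij\theta}e^{it\Omega}\,dD,\qquad\Omega=8x\,b(x)\sin\theta .
$$

Its mean square over $t\in[0,T]$ is at most

$$
\iint|\chi(x)\chi(x')|\,\min\Big(1,\frac{2}{T|\Omega-\Omega'|}\Big)\,d|D|\,d|D|' .
$$

The level sets of $\Omega$ are Lebesgue null. So this tends to zero as $T\to\infty$, uniformly over all possible limits $D$. The even and odd sums are $(U_j\pm D_j)/2$, and the theorem follows. ∎

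### 6.3 Examples

**Matrix models.** By the subsequence argument, Theorem 2 also holds for random spectra that are independent of the state and satisfy its hypotheses in probability. This includes $\beta$-ensembles with a polynomial potential and a regular density. Hypothesis (L) follows from the large deviation principle [12, Theorem 1] and the uniqueness of its minimizer [13]. Hypothesis (E) follows by differentiating the convex expansion of $\log Z_{N,\beta}$ [12, (1.11)] in $\beta$, with its universal constant fixed by Selberg's integral.

**The Thermo-Field Double.** Hypotheses (L) and (E) concern only the levels. They therefore cover the infinite temperature Thermo-Field Double as well, with a different function $\gamma$. For GUE statistics, Theorem 1 gives $\int\gamma=1-\gamma_{\rm Euler}\approx0.42$ for this state, against $\int\gamma=1$ for the random state.

**The role of (E).** Local statistics alone cannot suffice. The shifts $H\pm N^{-1/2}$ both preserve (L). The average of their two $j=0$ sums exceeds the sum for $H$ by $\int\chi+o(1)$, so (3) cannot hold for all three.

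For the semicircle there is a more precise statement. Its logarithmic potential is $E^2/4-1/2-F(E)$ with $F\ge0$, by (10). With $r_n=1-n/N$, identity (6) gives

$$
\frac12\sum_na_n^2+\sum_n\Big(b_n^2-r_n-r_n\log\frac{b_n^2}{r_n}\Big)=\mathcal E_N+2\operatorname{Tr}F(H)+o(1).
$$

To second order the left side is $\frac12\sum_lu_l^2$, whose random matrix value is $2/\beta$. If the left side has this limit for the random state, then $\limsup W_N\le\mathcal W(\mathrm{Sine}_\beta)$. In this sense (E) is necessary for the variance of the whole chain to be that of a random matrix.

For independent levels drawn from the semicircle, $\mathbb EW_N=\log N+O(1)$. The mean of the left side then diverges, in line with the larger variances seen for integrable systems in [2].

## 7. Discussion

Formula (3) explains what the Lanczos fluctuations measure. The fluctuation at depth $x$ and wavenumber $\theta$ probes the levels near the energy $E=a(x)+2b(x)\cos\theta$. It probes them at a fraction $\nu(x,E)$ of the local Heisenberg time. For regular densities, the pooled form of the conjecture of [2] is thus a consequence of Wigner–Dyson statistics together with one condition on the spectral form factor.

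Several questions remain. We have not verified (L) or (E) for any spin chain; the first of these is the conjecture of [3] itself. We do not know which spectral condition gives $\operatorname{Var}a_n=4\operatorname{Var}b_n$ without the deformation of Theorem 3. Densities with no continuous monotone profile are not covered, and neither are statistics of infinite energy, such as Poisson. Finally, a closed form of $\gamma$ for unweighted $\mathrm{Sine}_\beta$ would make the Thermo-Field Double covariance explicit.

## Appendix A. Toeplitz determinants and the proof of Theorem 1

**Existence and part (a).** Fix $\varepsilon>0$. Regard $(M_L+\varepsilon\,ds)/L$ as a measure on the unit circle through $\zeta=e^{2\pi is/L}$. Let $\phi_k=\kappa_k\zeta^k+\cdots$ be its orthonormal polynomials. The ratio in (2) is $\kappa_n^2$.

The numbers $\mathbb E\log\kappa_k^2$ increase in $k$, decrease in $\varepsilon$, and lie in $[-\log(1+\varepsilon),\log(1/\varepsilon)]$. Let $\gamma^\varepsilon(\nu)$ be a left-continuous subsequential limit at $k=\lfloor\nu L\rfloor$.

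Define $\mathcal K_\nu^\varepsilon$ and $\Lambda^\varepsilon$ with $M+\varepsilon\,ds$ in place of $M$. Let $\mathcal K^{L}$ be the analogous supremum for $M_L+\varepsilon\,ds$, with the norm taken over one period. In it, $f$ ranges over combinations of the $n=\lfloor\nu L\rfloor$ frequencies $(k-\frac{n-1}2)/L$, $0\le k<n$. By symmetry under conjugation,

$$
\mathcal K^L=\frac{r^{-(n-1)}}L\sum_{k<n}|\phi_k(r)|^2,\qquad r=e^{2\pi y/L}.
$$

Couple the measures so that $M_L\to M$ almost surely. We compare $\mathcal K^L$ with $\mathcal K^\varepsilon$ in both directions.

Given $f\in\mathcal B_\nu$, sample $\hat f$ at these frequencies. By Poisson summation, the resulting trial function differs from $f$ by $O(L^{-10})$ on $[-L/2,L/2]$ and converges to $f$ at $iy$. Its squared norm has bounded mean and converges in probability to that of $f$. Using finite families of $f$ and Fatou's lemma, we get $\liminf\mathbb E\log\mathcal K^L\ge\mathbb E\log\mathcal K_\nu^\varepsilon$.

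Conversely, normalized extremizers satisfy $|f_L(s)|^2\le\varepsilon^{-1}e^{2\pi\nu|\operatorname{Im}s|}$. Any locally uniform limit has norm at most one. It is therefore in $L^2(\mathbb R)$, with spectrum in $[-\nu/2,\nu/2]$. Convolving its Fourier transform with a narrow smooth probability density puts it in $\mathcal B_{\nu'}$, for any $\nu'>\nu$, without increasing the norm. Since $\mathcal K^L$ is bounded, $\limsup\mathbb E\log\mathcal K^L\le\mathbb E\log\mathcal K_{\nu'}^\varepsilon$.

The zeros of $\phi_k$ lie in the unit disc. Stationarity and Jensen's formula give $\mathbb E\log|\phi_k(r)|^2=2k\log r+\mathbb E\log\kappa_k^2$. Convexity of the logarithm of a sum of exponentials, and the Christoffel–Darboux formula, now give

$$
\log\sum_{k<n}r^{2k}e^{\mathbb E\log\kappa_k^2}\ \le\ \mathbb E\log\sum_{k<n}|\phi_k(r)|^2\ \le\ \log\frac{r^{2n}}{r^2-1}+\mathbb E\log\kappa_n^2 .
$$

Let $L\to\infty$, using the first inequality at values increasing to $\nu$. We obtain

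$$
\log\Big(4\pi y\int_0^\nu e^{-4\pi y(\nu-t)+\gamma^\varepsilon(t)}dt\Big)\le\Lambda^\varepsilon(\nu,y)\le\gamma^\varepsilon(\nu+).
$$

Thus $\Lambda^\varepsilon(\nu,y)\to\gamma^\varepsilon(\nu)$ as $y\to\infty$ at every continuity point. So $\gamma^\varepsilon$ depends only on $M$, and the inner limit in (2) exists. The outer limit is monotone and nonnegative. Since $\Lambda\ge\Lambda^\varepsilon$, part (a) follows.

**Part (b).** Take a periodic approximation of $\Pi$ with points $s_1,\dots,s_L$, and attach independent weights $X_i$. Let

$$
\mathsf G(s)_{ik}=\frac1L\sum_{m=0}^{L-1}e^{2\pi im(s_i-s_k)/L}.
$$

Vandermonde's formula gives $\det\mathsf G(s)=e^{-LW^\circ(s)}$. Hadamard's inequality then gives $W^\circ\ge0$. We have

$$
-\frac1L\mathbb E\log\det(T_L+\varepsilon)\to\int_0^1\gamma^\varepsilon,\qquad
\frac{\det(T_L+\varepsilon)}{\prod_iX_i}=\sum_{S\subset\{1,\dots,L\}}\det\mathsf G(s_{S^c})\prod_{i\in S}\frac\varepsilon{X_i}.
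$$

Keeping only $S=\emptyset$ shows that $\int\gamma\le\mathcal W(\Pi)-\mathbb E\log X$.

For the converse, note that $\mathsf G$ is the kernel of a projection of rank $L$ on $L^2[0,L]$. For $|S|=k$ it follows that

$$
\det\mathsf G(s_{S^c})=\frac1{k!}\int_{[0,L]^k}\det\mathsf G(s_{S^c},t)\,dt\le\frac{L^k}{k!}\max_t\,e^{-LW^\circ(s_{S^c},t)} .
$$

Put $\delta=\varepsilon^{1/3}$ and use $(\delta L)^k/k!\le e^{\delta L}$. Then

$$
\frac{\det(T_L+\varepsilon)}{\prod_iX_i}\le e^{\delta L}\prod_i\Big(1+\frac\delta{X_i}\Big)\max_{S,t}\Big(\delta^{|S|}e^{-LW^\circ(s_{S^c},t)}\Big).
$$

Let $(S,t)$ be a measurable maximizer and let $s'=(s_{S^c},t)$. Taking logarithms,

$$
\limsup_{L\to\infty}\mathbb E\Big[W^\circ(s')+\frac{|S|}L\log\frac1\delta\Big]\le\int_0^1\gamma+\mathbb E\log X+\delta+\mathbb E\log\Big(1+\frac\delta X\Big).
$$

Now let $\delta\to0$ slowly as $L\to\infty$. The mean fraction $\mathbb E|S|/L$ of moved points tends to zero. After a common uniform rotation of $s$ and $s'$, the configurations $s'$ are therefore another periodic approximation of $\Pi$. Hence $\mathcal W(\Pi)\le\int\gamma+\mathbb E\log X$.

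**Part (c).** The circular $\beta$-ensembles are a periodic approximation of $\mathrm{Sine}_\beta$ [15]. Attach Gamma weights of shape $\beta/2$. The total mass $Z=L^{-1}\sum X_i$ is independent of the normalized measure.

By Killip and Nenciu [14, Proposition 4.2], the Verblunsky coefficients $\alpha_i$ of the normalized measure are independent and rotation invariant. For $i\le L-2$, the variable $|\alpha_i|^2$ has law $\mathrm{Beta}(1,e_i)$ with $e_i=\beta(L-i-1)/2$. At $\varepsilon=0$ this gives

$$
\mathbb E\log\kappa_k^2=-\mathbb E\log Z+\sum_{i<k}\frac1{e_i}.
$$

At $k=\lfloor\nu L\rfloor$ this tends to $-\frac2\beta\log(1-\nu)$. Its average over $k<L$ is bounded, so $\mathcal W(\mathrm{Sine}_\beta)<\infty$.

It remains to exchange the limits in $L$ and $\varepsilon$. For $k\le\nu L$, the Szegő recursion at $\varepsilon=0$ gives

$$
\mathbb E|\phi_k(e^{i\vartheta})|^2=\mathbb EZ^{-1}\prod_{i<k}\frac{e_i+1}{e_i-1}\le C(\nu).
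$$

The number $\kappa_k^{-2}$ is the least squared norm of a monic polynomial of degree $k$. Use $\phi_k/\kappa_k$ as a trial polynomial for the measure with $\varepsilon\,ds$ added. This shows that the addition lowers $\mathbb E\log\kappa_k^2$ by at most $\varepsilon C(\nu)$. Hence $\gamma(\nu)=-\frac2\beta\log(1-\nu)$.

Finally, part (b) gives $\mathcal W(\mathrm{Sine}_\beta)=2/\beta+\mathbb E\log X=\Psi(1+\beta/2)-\log(\beta/2)$. ∎

## Appendix B. Expansion around a constant chain

*Proof of Lemma 8.* Consider first the two-sided chain $J^0$ with $a\equiv0$ and $b\equiv1$. Let $\hat J=J^0+D$, where $D$ is finitely supported. Put $v=\zeta+\zeta^{-1}$ and $\varsigma=\zeta^{-1}-\zeta$. The resolvent of $J^0$ at $v$ has entries $G_{km}=-\zeta^{|k-m|}/\varsigma$. Define

$$
\mathcal L(\zeta)=\log\det(1+GD)-\sum_k\log\hat b_k .
$$

Expand $\log(v-2\cos\theta)=-\log\zeta-\sum_{k\ge1}\frac2k\zeta^k\cos k\theta$. This shows that

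$$
\operatorname{Tr}\big[Q(\hat J)-Q(J^0)\big]-c_0\sum_k\log\hat b_k
\tag{25}
$$

is the constant term of the Laurent series of $c\,\mathcal L$ at $\zeta=0$, where $c=-\frac14\varsigma^2(\zeta^j+\zeta^{-j})$.

Computing $\operatorname{Tr}GD-\frac12\operatorname{Tr}(GD)^2$ gives

$$
\mathcal L=-\frac1\varsigma\sum_k\Big(d_{2k}+\frac v2d_{2k-1}-\frac v8d_{2k-1}^2\Big)-\frac1{2\varsigma^2}\sum_{l,m}d_ld_m\zeta^{|l-m|}+O(|d|^3).
$$

After multiplication by $c$, the first sum is a Laurent polynomial that is odd under $\zeta\to\zeta^{-1}$. It therefore has no constant term. The second sum contributes $\frac14\sum_ld_ld_{l+j}$.

So (25) has no linear part, which means that $t_0=0$ and $2t_1=c_0$. Its quadratic part is $\frac14\sum_ld_ld_{l+j}$.

Now return to the finite chain. For large $n$, the increment $S_{n+1}-S_n$ is a fixed smooth function of the $d_l$ near $2n$. At $d=0$ it equals the mean of $Q(2\cos\theta)$ over $\theta$, which is zero.

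By the reflection principle, $Q'(J_n^0)_{km}=t_{|k-m|}-t_{2n-k-m}$ away from the left end. Using $t_0=0$ and $2t_1=c_0$, the linear part of $S_n$ is therefore $-\sum_{m\ge1}t_md_{2n-m}$, plus terms independent of $n$.

Finally, compare the quadratic part of $S_{n+1}-S_n$ with $\frac14(d_{2n}d_{2n+j}+d_{2n+1}d_{2n+1+j})$. Both are translation invariant quadratic densities of finite range, and they have the same sum over $n$. Their difference is therefore the increment of a local quadratic form. Adding that form to the linear part of $B_n$ completes the proof. ∎
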